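# Modes of Asymmetric Kernel Density Estimators: A Characterization of Smooth Kernels That Create None, and the Failure of the Generalized Gamma Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

More smoothing never adds a mode to a Gaussian kernel density estimate. This paper asks which asymmetric kernels behave in the same way. For smooth, nondegenerate kernels of arbitrary shape, more smoothing creates no interior mode in any sample if and only if the derivative of the kernel in the design point solves a linear parabolic equation. No smoothly parametrized Generalized Gamma kernel meets this condition. For the Gamma, Modified Gamma, Weibull and Nakagami-m kernels, modes are created with probability tending to one in random samples from a bounded density that is positive and smooth at the origin. Under smoothing of the optimal order, we also find the exact asymptotic number of spurious modes that these four kernels produce near the origin, outside a thin boundary layer. It has order $n^{1/15}$ if the density has a nonzero slope at the origin, and order $n^{1/7}$ if it has a nondegenerate shoulder. Finally, we construct a nonnegative kernel, with a second tuning constant, whose mode count is monotone in every sample. For smooth densities it has the boundary-free mean integrated squared error of the Gaussian kernel, and in both cases above it leaves at most one stationary point near the origin with probability tending to one.

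**Keywords:** Asymmetric kernel; boundary correction; density estimation; Generalized Gamma kernels; number of modes; scale space; shoulder condition.

**JEL Classification Codes:** C13; C14. **MSC Codes:** 62G07; 62G20.

## 1 Introduction

This paper studies the shape of kernel density estimates on $[0,\infty)$. Estimated distributions of incomes, claims or trading volumes are often read for their peaks, so it matters whether a peak belongs to the data or to the smoother. Hirukawa and Sakudo (2013; "HS" hereafter) motivate asymmetric kernels in these terms: the estimate should keep a mode near the origin without oscillating in the tail. They seek common conditions for such kernels and arrive at the Generalized Gamma ("GG") family. It contains the Modified Gamma ("MG") kernel of Chen (2000) and their own Weibull ("W") and Nakagami-m ("NM") kernels. They show that the MG and NM kernels have the same optimal mean squared error as the Gaussian kernel. They also attribute the poor performance of the MG, W and Gamma ("G") kernels in one simulation design to a false mode near the origin. Their theorems, however, do not address shape. Later theory has likewise concentrated on risk (e.g. Ouimet, 2026).

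For symmetric kernels much more is known. Silverman (1981) proves that the number of modes of a Gaussian kernel estimate is nonincreasing in the bandwidth. His multimodality test, the mode tree of Minnotte and Scott (1993) and the scale space view of Chaudhuri and Marron (2000) draw on this fact. Babaud et al. (1986) and Yuille and Poggio (1986) single out the Gaussian among translation invariant filters of signed signals. Hall, Minnotte and Zhang (2004) study the failure of monotonicity for compactly supported kernels. Mammen, Marron and Fisher (1992) show, under regularity conditions, that a Gaussian kernel estimate has a bounded expected number of modes at bandwidths of the optimal order. We know of no counterparts of these results for asymmetric kernels, and this paper supplies them.

First, we characterize the smooth, nondegenerate kernels that create no interior modes. No invariance, semigroup property or parametric form is assumed, and the only admissible inputs are samples. Second, we prove that every smoothly parametrized GG kernel fails the criterion. For the four named kernels the failure occurs in almost all large random samples from a bounded density that is positive and smooth at the origin. Third, we show that spurious modes multiply at a polynomial rate under smoothing of the order that minimizes the mean integrated squared error ("MISE"). A lower bound holds for every exponentially localized kernel of width $\sqrt{bx}$, and an exact law holds for the four named kernels. Thus a kernel can be equivalent to the Gaussian in risk and very different in shape. Fourth, we show that the defects near the origin are not the price of a nonnegative boundary correction, by constructing a kernel that avoids them.

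Several of our tools have clear ancestors. Examining degenerate stationary points to derive a diffusion equation is an idea from computer vision (Koenderink, 1984; Yuille and Poggio, 1986). The converse direction is Sturm's principle for parabolic equations (see Angenent, 1988). Counting modes through Gaussian level crossings follows Mammen, Marron and Fisher (1992); see also Geshkovski, Rigollet and Sun (2024). Our new kernel combines the diffusion view of Botev, Grotowski and Kroese (2010) with the point reflection that Hall and Wehrly (1991) use in regression.

Section 2 gives the characterization and applies it to GG kernels. Section 3 treats random samples. Section 4 introduces the new kernel, and Section 5 concludes. Proofs are collected in the Appendix.

Throughout, subscripts $x$ and $b$ on $K$, $g$ and parameter functions denote partial derivatives. The letters $c$ and $C$ are positive constants that may change from line to line. We write $u_n\asymp v_n$ if $u_n/v_n$ is bounded away from zero and infinity. The standard normal probability density function ("pdf") and distribution function are $\phi$ and $\Phi$, and $\phi_b$ is the pdf of $N(0,b)$.

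## 2 Kernels That Create No Modes

### 2.1 Definitions

A *kernel* is a function $K(u;x,b)$ of $u,x,b>0$ that is a pdf in $u$ and has a derivative $K_x$ continuous in $(x,b)$. A *sample* is any finite list $X_1,\dots,X_n$ of positive numbers. The density estimate and its slope are
$$\hat f_b(x)=\frac1n\sum_{i=1}^nK(X_i;x,b),\qquad g(x,b)=\hat f_b'(x).$$
For an interval $I$, let $M_b(I)$ be the supremum of the integers $\ell\ge0$ for which there are points $y_1<\dots<y_{2\ell}$ in $I$ with $g(y_{2i-1},b)>0>g(y_{2i},b)$ for all $i$. We call $M_b(I)$ the number of modes in $I$. If the slope has finitely many zeros, it is the number of interior local maxima.

**Definition 1.** *A kernel has Silverman's property if, for every sample, $M_b((0,\infty))$ is finite and nonincreasing in $b$. A sample has a birth at $(x_0,b_0)$ if, at that point,*
$$g=g_x=0\quad\text{and}\quad g_{xx}\,g_b<0. \tag{1}$$

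At a birth, the estimate is monotone near $x_0$ when $b=b_0$ and has a new mode there as soon as $b$ exceeds $b_0$. Many kernels are defined piecewise, so we impose smoothness only on an open set $\Omega\subset(0,\infty)^2$.

**Condition A.** *$K$ is infinitely differentiable in $(x,b)\in\Omega$. Each derivative is jointly continuous in $(u,x,b)$, and on each compact subset of $\Omega$ it is dominated by an integrable function of $u$. At every point of $\Omega$, the functions $K_x$, $K_{xx}$ and $K_{xxx}$ of $u$ are linearly independent.*

### 2.2 Characterization

**Theorem 1.** *Under Condition A, the following statements are equivalent.*

*(i) No sample has a birth in $\Omega$.*

*(ii) For every sample and every rectangle $[s,t]\times[b_1,b_2]\subset\Omega$ such that $g$ has no zero on the sides $x=s$ and $x=t$, we have $M_{b_2}([s,t])\le M_{b_1}([s,t])$.*

*(iii) There are continuous functions $a_2\ge0$, $a_1$ and $a_0$ on $\Omega$ such that, for all $u>0$,*
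$$K_{xb}=a_2(x,b)K_{xxx}+a_1(x,b)K_{xx}+a_0(x,b)K_x. \tag{2}$$

*Moreover, if a sample has a birth at $(x_0,b_0)\in\Omega$ and $M_{b_0}((0,\infty))<\infty$, then $M_b((0,\infty))>M_{b_0}((0,\infty))$ for all $b$ slightly larger than $b_0$. Hence Silverman's property implies (i)–(iii).*

Statement (ii) is the local form of Silverman's property. It gives monotonicity of the total count when $\Omega=(0,\infty)^2$ and no stationary point enters from $x=0$ or $x=\infty$. The log-normal kernel $u^{-1}\phi_b(\log u-\log x)$ (cf. Jin and Kawczak, 2003) satisfies (2), as one sees by differentiating $2K_b=x^2K_{xx}+xK_x$.

The proof of Theorem 1 is unchanged if $u$ and $x$ range over the real line. It therefore recovers the uniqueness of the Gaussian kernel from mode counts of samples alone, without symmetry or rapid decay.

**Corollary 1.** *If $K(u;x,b)=b^{-1}k\{(x-u)/b\}$ satisfies Condition A on $\mathbb R\times(0,\infty)$ and has Silverman's property on $\mathbb R$, then $k$ is a normal pdf.*

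### 2.3 GG Kernels

Consider kernels of the form
$$K(u;x,b)=\frac{\gamma u^{\alpha-1}\exp\{-(u/\lambda)^\gamma\}}{\lambda^\alpha\,\Gamma(\alpha/\gamma)}, \tag{3}$$
where $(\alpha,\lambda,\gamma)$ is a continuously differentiable function of $(x,b)$ with positive components. The GG kernels in Definition 1 of HS have this functional form with $\alpha,\gamma\ge1$. For a constant $C_1$, they have mean $x$ when $x\ge C_1b$, and their variance tends to zero as $b\to0$ for fixed $x$. The G kernel is the case $(\alpha,\lambda,\gamma)=(x/b+1,b,1)$.

**Theorem 2.** *Let $(\alpha,\lambda,\gamma)$ be infinitely differentiable near a point at which its Jacobian with respect to $(x,b)$ has rank two. Then every neighborhood of that point contains a birth for some sample.*

*Such points exist for the G kernel. They also exist in $\{x>C_1b\}$ for every GG kernel of HS whose parameters are infinitely differentiable on that set. None of these kernels has Silverman's property.*

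The rank condition says only that changing $b$ is not a relabeling of the design points. The defect therefore cannot be removed by a better smooth choice of the three parameter functions.

## 3 Modes in Random Samples

Theorem 2 leaves open whether the offending samples are exceptional. We study random samples under the following assumptions.

**Assumption 1.** The $X_i$ are independent and have a common bounded pdf $f$ on $[0,\infty)$.

**Assumption 2.** $f(0)>0$. For some $0<\bar x<\bar x'$, $f$ is continuously differentiable on $[0,\bar x']$ and $f'$ has no zero in $(0,\bar x]$. For some $D\ne0$ and $r\ge0$, $f'(x)/x^r\to D$ as $x\downarrow0$.

**Assumption 3.** $b=b_n\asymp n^{-2/5}$.

Under Assumption 2, $f$ has no mode in $(0,\bar x]$. A nonzero slope at the origin is the case $r=0$, $D=f'(0)$. A nondegenerate shoulder is the case $r=1$, $D=f''(0)$. Assumption 3 is the MISE-optimal order found by HS.

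### 3.1 Births Near the Optimal Smoothing Parameter

For scale equivariant kernels there is a dichotomy: births occur either in no sample or in almost all large samples.

**Theorem 3.** *Suppose that $K(su;sx,sb)=s^{-1}K(u;x,b)$ for all $s>0$. Suppose that Condition A holds on $\Omega=\{x>Tb\}$ for some $T\ge0$, with dominating functions of the form $Ce^{-cu}$, and that the statements (i)–(iii) of Theorem 1 fail. Let Assumptions 1 and 3 hold, with $f(0)>0$ and $|f(u)-f(0)|\le Cu$. Then, for every sequence $L_n\to\infty$,*
$$\Pr\{\text{the sample has a birth at some }b\in(b_n/L_n,\,L_nb_n)\}\to1.$$

### 3.2 The Number of Spurious Modes

We next count modes at a single value of $b$. A lower bound needs only that the kernel has width $\sqrt{bx}$.

**Condition B.** *For some $T>0$, all $x\ge Tb$ and all $u>0$,*
$$K(u;x,b)\le C(bx)^{-1/2}\exp\{-c|u-x|/\sqrt{bx}\}.$$

This condition covers every GG kernel of HS whose variance lies between two positive multiples of $bx$ for $x\ge Tb$. Indeed, (3) is log-concave in $u$ when $\alpha,\gamma\ge1$, and every log-concave pdf with mean zero and variance one is at most $Ce^{-c|z|}$ with universal constants (see Kim and Samworth, 2016). Put
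$$p=3+4r,\qquad m_n=(nb^{3+2r})^{-1/p}.$$
Under Assumption 3, $m_n\asymp n^{(1+4r)/(5p)}$. This is $n^{1/15}$ for $r=0$ and $n^{1/7}$ for $r=1$.

**Theorem 4.** *Let Condition B and Assumptions 1 and 3 hold.*

*(i) Under Assumption 2, $\Pr\{M_b((0,\bar x])\ge cm_n\}\to1$ for some $c>0$.*

*(ii) Suppose that $f(x)\asymp x^{-1-\theta}$ and $f'(x)=O(x^{-2-\theta})$ as $x\to\infty$, where $\theta>0$. Then $\Pr\{M_b([R,\infty))\ge n^\tau\}\to1$ for every $R>0$ and every $\tau<1/5+4/(10\theta+5)$.*

The order in (i) is exact for kernels that have a limiting shape, at least outside a layer of width $O(b)$.

**Condition C.** *$K(u;x,b)=b^{-1}k(u/b;x/b)$. There is $t_0$ such that, for $t\ge t_0$, $k(v;t)$ is infinitely differentiable in $t$ and*
$$|\partial_t^\ell k(v;t)|\le C_\ell\,t^{-(\ell+1)/2}\exp\{-c|v-t|/\sqrt t\},\qquad \ell\ge0,\ v>0.$$
*Moreover, $\sqrt t\,k(t+z\sqrt t;t)\to\kappa(z)$ locally uniformly as $t\to\infty$, where $\kappa$ is a smooth pdf.*

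**Theorem 5.** *Let Condition C and Assumptions 1–3 hold, and put $R_\ell=\int\{\kappa^{(\ell)}(z)\}^2dz$. There is a constant $T$ such that*
$$\frac{M_b([Tb,\bar x])}{m_n}\ \xrightarrow{\ p\ }\ \frac1\pi\sqrt{\frac{R_2}{R_1}}\ \Gamma\!\left(1+\frac1p\right)\left\{\frac{2R_1f(0)}{D^2}\right\}^{1/p}. \tag{4}$$

The cause is the shrinking width that removes the boundary bias. The estimated slope at $x$ has standard deviation of order $\{n(bx)^{3/2}\}^{-1/2}$. This exceeds $|f'(x)|$ on an interval that contains about $m_n$ kernel widths. The resulting modes are shallow, which is why they leave no trace in the MISE.

### 3.3 Examples

**Proposition 1.** *The G, MG, W and NM kernels satisfy the hypotheses on $K$ in Theorem 3 with $T=2$. They also satisfy Conditions B and C with the following limits, where $\gamma_E$ is Euler's constant.*

| Kernel | $\kappa(z)$ | $R_1$ | $R_2/R_1$ |
|---|---|---|---|
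| G, MG | $\phi(z)$ | $1/(4\sqrt\pi)$ | $3/2$ |
| NM | $\phi_{1/2}(z)$ | $1/\sqrt{2\pi}$ | $3$ |
| W | $\sqrt2\exp(w-e^w)$, $w=\sqrt2z-\gamma_E$ | $\sqrt2/4$ | $4$ |

Theorem 5 supports the observation in Section 4.2 of HS that a shoulder invites false modes. It also shows that the NM kernel is not exempt. With smoothing parameter $2b$, that kernel has the same asymptotic count as the MG kernel with parameter $b$. The divergence is slow. For the half-normal design of HS, with $n=500$ and their average smoothing parameters, $m_n$ times the limit in (4) is about $1.0$ for the MG kernel and $0.8$ for the NM kernel.

## 4 An Anchored Kernel

Theorem 1 suggests building a kernel from a diffusion, and Theorem 4 suggests that its width should not shrink like $\sqrt{bx}$. We take Brownian motion absorbed at zero, which preserves the mean, and spread the absorbed mass over a short range $\varepsilon$ that does not vary with $b$:
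$$K_A(u;x,b)=\phi_b(u-x)-\phi_b(u+x)+2\Phi\!\left(-\frac{x}{\sqrt b}\right)\frac{e^{-u/\varepsilon}}{\varepsilon}. \tag{5}$$
The first two terms have a nonnegative sum whose integral over $u>0$ is $1-2\Phi(-x/\sqrt b)$. Hence $K_A$ is a pdf in $u$. For every $b$, the estimate at the origin equals the *anchor* $\hat A=(n\varepsilon)^{-1}\sum_ie^{-X_i/\varepsilon}$.

**Theorem 6.** *(i) For every $\varepsilon>0$, $K_A$ has Silverman's property.*

*In (ii) and (iii), let Assumptions 1 and 3 hold and take $\varepsilon=n^{-1/3}$. Suppose that $f$ has two bounded continuous derivatives on $[0,\infty)$ and that $f''$ is square integrable.*

*(ii) Whatever the value of $f'(0)$,*
$$E\int_0^\infty\{\hat f_b(x)-f(x)\}^2dx=\frac{b^2}{4}\int_0^\infty f''(x)^2dx+\frac1{2\sqrt\pi\,nb^{1/2}}+o(n^{-4/5}).$$

*(iii) Let Assumption 2 also hold. With probability tending to one, $\hat f_b$ has no stationary point in $[0,\bar x]$ if $r=0$, and at most one if $r=1$.*

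The expansion in (ii) is that of the Gaussian kernel with bandwidth $\sqrt b$ in a problem with no boundary. Like the GG estimates, the anchored estimate need not integrate to exactly one, but rescaling it does not change its modes. Its width is constant away from the origin, and we make no claim about its modes in the far tail.

## 5 Conclusion

The search of HS for common conditions on asymmetric kernels has a precise answer when the aim is to create no interior modes. Among smooth, nondegenerate kernels, equation (2) is necessary and sufficient. It excludes the whole smoothly parametrized GG family. The standard members of that family also produce a diverging number of spurious modes at the MISE-optimal order of smoothing. The anchored kernel restores Silverman's property and removes the accumulation of modes near the origin, while keeping the optimal MISE rate.

Two problems remain open. One is to find a solution of (2) that keeps the optimal MISE rate and also avoids spurious modes in heavy tails. The other is to calibrate Silverman's test for the anchored kernel.

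## A Appendix

We use the following standard facts.

**Persistence.** A zero of a $C^1$ map from $\mathbb R^2$ to $\mathbb R^2$ at which the Jacobian is nonsingular persists under $C^1$-small perturbations. At a birth, the Jacobian determinant of $(g,g_x)$ is $-g_bg_{xx}\ne0$. Hence births persist under $C^2$-small perturbations of $g$.

**Sobolev bound.** Let $Z$ be a smooth random function on a compact interval or rectangle. If its derivatives of order at most $q+2$ have second moments bounded by $B$, then $E\|Z\|_{C^q}^2\le CB$. A family with a common bound $B$ is tight in $C^q$.

**Rice's formula and Bulinskaya's lemma** (Cramér and Leadbetter, 1967). Let $G$ be a smooth stationary Gaussian process with mean $\mu$, variance $\sigma_0^2>0$ and $Var(G')=\sigma_1^2$. Almost surely all its zeros are simple. The expected number of downcrossings of zero in $[0,1]$ is $\{\sigma_1/(2\pi\sigma_0)\}\exp\{-\mu^2/(2\sigma_0^2)\}$.

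**Gaussian support** (Bogachev, 1998). The support of a centered Gaussian measure on a separable Fréchet space is the closure of its Cameron–Martin space.

### A.1 Proof of Theorem 1

We first prove Sturm's principle in a form that allows $a_2$ to vanish.

**Lemma A1.** *Let $g$ be $C^2$ on $Q=[s,t]\times[b_1,b_2]$ and solve $g_b=a_2g_{xx}+a_1g_x+a_0g$, where $a_2\ge0$ and $a_0$ is bounded. Suppose that $g$ has no zero on the sides $x=s$ and $x=t$. Then every alternating sequence of signs taken by $g(\cdot,b_2)$ is also taken, in the same order, by $g(\cdot,b_1)$.*

*Proof.* Let $U$ be a connected component of $\{g\ne0\}$ in $Q$, say with $g>0$ on $U$. We claim that $U$ meets the side $b=b_1$. If $U$ meets the side $x=s$ or $x=t$, it contains that side, and the claim holds.

Suppose that $U$ meets none of the three sides, and take $\Lambda>\sup a_0$. Since $g=0$ on $\bar U\setminus U$, the function $e^{-\Lambda b}g$ attains its maximum over $\bar U$ at a point of $U$. There $g_x=0$, $g_{xx}\le0$ and $g_b\ge\Lambda g$. The equation then gives $\Lambda g\le a_0g$, a contradiction.

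Now let $g(\cdot,b_2)$ alternate in sign at $y_1<\dots<y_\ell$. Join $(y_i,b_2)$ to a point $(y_i',b_1)$ by a path within its component. Consecutive paths carry opposite signs and are therefore disjoint. Two paths in a rectangle with interlaced endpoints on the boundary must meet. Hence $y_i'<y_{i+1}'$ for every $i$. ■

**(iii) implies (ii).** Average (2) over the sample and apply Lemma A1.

**(ii) implies (i), and the last assertion.** Let (1) hold at $(x_0,b_0)$. For small $\delta$, $g(\cdot,b_0)$ has the sign of $g_{xx}(x_0,b_0)$ on $I=[x_0-\delta,x_0+\delta]$, except at $x_0$. Thus $M_{b_0}(I)=0$. For $b$ slightly larger than $b_0$, the signs at $x_0-\delta$, $x_0$ and $x_0+\delta$ are $(+,-,+)$ or $(-,+,-)$. Hence $M_b(I)\ge1$, and (ii) fails.

If $M_{b_0}((0,\infty))=\ell<\infty$, choose $2\ell$ points that attain this count, and take $\delta$ so small that none lies in $I$. Their signs persist for $b$ near $b_0$. Inserting either triple anywhere in the sequence $(+,-,\dots,+,-)$ adds a change from $+$ to $-$. The count therefore rises to at least $\ell+1$.

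**(i) implies (iii).** Fix a point of $\Omega$ and put $v(u)=(K_x,K_{xx},K_{xxx},K_{xb})\in\mathbb R^4$. Let $V$ be the linear span of the vectors $v(u)$. Differentiating $\int K\,du=1$ gives $\int v(u)\,du=0$.

The convex cone generated by the $v(u)$ is all of $V$. Otherwise some linear functional that is nonzero on $V$ would be nonnegative at every $v(u)$. Its value at $v(u)$ is continuous in $u$ and integrates to zero. It would then vanish at every $v(u)$, a contradiction.

Suppose that $V$ contains a vector $(0,0,y,y')$ with $yy'<0$. This vector equals a finite sum $\sum_iw_iv(u_i)$ with $w_i>0$, so $\sum_iw_iK_x(u_i;\cdot,\cdot)$ satisfies (1). By persistence, it still satisfies (1) at a nearby point when the $w_i$ are replaced by close rationals. It is then a positive multiple of the slope for a sample with repeated observations. (Persistence also allows the ties to be broken.) This contradicts (i).

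Thus $V$ contains no such vector, and in particular $V\ne\mathbb R^4$. By the linear independence in Condition A, $V$ projects onto the space of the first three coordinates. It is therefore the graph of a linear functional of those coordinates, which is (2). Since $(0,0,1,a_2)\in V$, we have $a_2\ge0$. Finally, choose three values of $u$ at which the vectors $(K_x,K_{xx},K_{xxx})$ are independent. Cramer's rule shows that the coefficients are continuous near the chosen point. ■

### A.2 Proof of Corollary 1

At $(x,b)=(0,1)$, equation (2) reads $-(zk)''=a_2k'''+a_1k''+a_0k'$. One integration gives $-(zk)'=a_2k''+a_1k'+a_0k$, with no constant because every term is integrable. Integrating over $\mathbb R$ and using $\int K_b\,du=\int K_x\,du=\int K_{xx}\,du=0$ gives $a_0=0$.

Hence $(z+a_1)k+a_2k'$ is constant. Dividing by $z+a_1$ and using the integrability of $k$ and $k'$ at infinity shows that this constant is zero. It follows that $a_2>0$ and that $k$ is the pdf of $N(-a_1,a_2)$. ■

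### A.3 Proof of Theorem 2

Let $\Omega$ be any open neighborhood of the point on which the parameters are smooth and the rank is two. Put $y=\log u$ and $z=(u/\lambda)^\gamma$. For fixed $(x,b)$ these are algebraically independent functions of $u$. We have $\log K=(\alpha-1)y-z+\eta(x,b)$ for a smooth function $\eta$.

Every derivative of $\log K$ in $(x,b)$ is an affine function of $y$ plus $z$ times a polynomial in $y$. This gives the continuity and domination in Condition A. In particular,
$$\partial_x\log K=P(y)+Q(y)z,\qquad P=\alpha_xy+\eta_x,\qquad Q=-\gamma_xy+(\gamma\log\lambda)_x.$$
Since $(\alpha_x,\lambda_x,\gamma_x)\ne0$, either $Q\ne0$ or $P$ has degree one.

At a fixed $(x,b)$, define the degree of a polynomial $F(y,z)$ to be its degree in $z$ if $Q\ne0$, and the degree of $F(y,0)$ otherwise. Each derivative of $\log K$ has degree at most one, and $\partial_x\log K$ has degree exactly one. Consequently $(\partial_x^\ell K)/K$ has degree exactly $\ell$, while $K_{xb}/K$ has degree at most two. This proves the linear independence in Condition A. It also shows that (2) can hold only with $a_2=0$.

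Suppose that no sample has a birth in $\Omega$. By Theorem 1, $K_{xb}=a_1K_{xx}+a_0K_x$ on $\Omega$. Let $x(b)$ be a local solution of $dx/db=-a_1(x,b)$, which exists by Peano's theorem. Along this curve $dK_x/db=a_0K_x$. Hence the function
$$u\mapsto K_x=e^{\eta}u^{\alpha-1}e^{-z}(P+Qz)$$
changes only by a positive factor that does not depend on $u$.

As $u\to\infty$, $\log|K_x|$ is asymptotic to $-(u/\lambda)^\gamma$. Thus $\lambda$ and $\gamma$ are constant along the curve. As $u\to0$, $\log|K_x|/\log u$ tends to $\alpha-1$ if $P\ne0$ and to $\alpha+\gamma-1$ if $P=0$. Thus $\alpha$ takes at most two values along the curve, and by continuity it is constant too. This contradicts the rank condition.

The G kernel has rank two everywhere. For a GG kernel of HS, fix $x$ and suppose that the rank is at most one for all $b<x/C_1$. The mean is a smooth function of $\vartheta=(\alpha,\lambda,\gamma)$ and equals $x$. Hence $\vartheta_x\ne0$, and $\vartheta_b$ is a multiple of $\vartheta_x$. The multiple is zero because the mean does not depend on $b$. Then $K(\cdot;x,b)$ is the same pdf for all small $b$, although its variance tends to zero. This contradiction produces a point of rank two. The last assertion of Theorem 1 completes the proof. ■

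### A.4 Proof of Theorem 3

For $(x,\beta)\in\Omega$, put
$$g_n(x,\beta)=(nb_n)^{1/2}\,\partial_x\{\hat f_{b_n\beta}(b_nx)\}=(nb_n)^{-1/2}\sum_{i=1}^nK_x(X_i/b_n;x,\beta).$$
A birth of $g_n$ at $(x,\beta)$ is a birth of the sample at $(b_nx,b_n\beta)$. Since $\int K_x\,du=0$,
$$Eg_n=(nb_n)^{1/2}\int K_x(u;x,\beta)\{f(b_nu)-f(0)\}\,du=O\{(nb_n^3)^{1/2}\}\to0.$$
This holds locally uniformly, and likewise for every derivative. All derivatives of $g_n$ have locally bounded variances. The summands are $O\{(nb_n)^{-1/2}\}$, and the covariances converge to $f(0)\int K_x(u;x,\beta)K_x(u;x',\beta')\,du$.

By the central limit theorem and the Sobolev bound, $g_n$ converges weakly in $C^2(\Omega)$ to
$$g_\infty(x,\beta)=f(0)^{1/2}\int_0^\infty K_x(u;x,\beta)\,dW(u),$$
where $W$ is a Brownian motion. Here $C^2(\Omega)$ carries the topology of locally uniform convergence of derivatives up to order two.

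Let $\mathcal B$ be the set of functions in $C^2(\Omega)$ that satisfy (1) somewhere. It is open by persistence. The Cameron–Martin space of $g_\infty$ consists of the functions $\int K_x(u;\cdot,\cdot)\psi(u)\,du$ with $\psi\in L^2$. Approximating point masses by such $\psi$ shows that its closure contains the slope for every sample. One of these slopes lies in $\mathcal B$ by hypothesis. Hence $\Pr(g_\infty\in\mathcal B)>0$.

Replacing $W(u)$ by $s^{-1/2}W(su)$ replaces $g_\infty(x,\beta)$ by $s^{3/2}g_\infty(sx,s\beta)$. The event $\{g_\infty\in\mathcal B\}$ is therefore invariant under Brownian scaling. This scaling is ergodic, being the time shift of the stationary Ornstein–Uhlenbeck process $e^{-t/2}W(e^t)$. Thus the event has probability one.

The sets $\mathcal B_L$ of functions with a birth at some $\beta\in(1/L,L)$ are open and increase to $\mathcal B$. By the portmanteau theorem, $\liminf_n\Pr(g_n\in\mathcal B_{L_n})\ge\Pr(g_\infty\in\mathcal B_L)$ for every $L$. Letting $L\to\infty$ proves the theorem. ■

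### A.5 Proof of Theorem 4

**Lemma A2.** *Let Condition B and Assumptions 1 and 3 hold. Let $y_n$ and $f_n$ each have the exact order of a real power of $n$, and put $h=(by_n)^{1/2}$. Suppose that $y_n/h\to\infty$ and $nhf_n\to\infty$. Suppose also that, uniformly on $[y_n/2,3y_n]$, $f\asymp f_n$ and $|f'|\le C\{f_n/(nh^3)\}^{1/2}$. Then $\Pr\{M_b([y_n,2y_n])\ge cy_n/h\}\to1$ for some $c>0$.*

*Proof.* For $x\in[y_n,2y_n]$, let $Y(x)=(nh/f_n)^{1/2}\hat f_b(x)$. Condition B gives $K(u;x,b)\le Ch^{-1}e^{-c|u-x|/h}$. Since $y_n/h$ grows like a positive power of $n$, values of $u$ outside $[y_n/2,3y_n]$ contribute less than any power of $n$ to the moments below. Also $hf_n\to0$, because $y_nf_n\le C$. It follows that
$$|EY(x)-EY(x')|\le C(1+|x-x'|/h),$$
$$Cov\{Y(x),Y(x')\}=\frac h{f_n}\int K(u;x,b)K(u;x',b)f(u)\,du+o(1).$$

The absolute covariance is at most $Ce^{-c|x-x'|/h}+o(1)$. The variance is at least $c$ by the Cauchy–Schwarz inequality, since half the mass of $K$ lies within $Ch$ of $x$. The summands of $Y(x)$ are $O\{(nhf_n)^{-1/2}\}=o(1)$.

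Fix $L$ so large that the covariance matrix of $Y$ at $(x-Lh,x,x+Lh)$ has eigenvalues bounded away from zero. Place $J\asymp y_n/h$ such triples in consecutive disjoint subintervals of $[y_n,2y_n]$. Let $A_i$ be the event that the middle value of the $i$-th triple is strictly the largest. By the mean value theorem, $M_b([y_n,2y_n])\ge\sum_i\mathbf 1\{A_i\}$.

For any sequence of triples, or of pairs of triples, the covariances and the mean differences within triples converge along a further subsequence. The central limit theorem applies along it. Hence $\min_i\Pr(A_i)\ge c$ for large $n$, and $Cov(\mathbf 1\{A_i\},\mathbf 1\{A_{i'}\})\to0$ uniformly over $|i-i'|\ge J^{1/2}$. The sum of the indicators thus has mean at least $cJ$ and variance $o(J^2)$. Chebyshev's inequality completes the proof. ■

For (i), take $y_n=bm_n^2=(nb^{3/2})^{-2/p}\to0$ and $f_n=1$. Then $y_n/h=m_n$, $nh\to\infty$ and $nh^3y_n^{2r}=1$, so the lemma applies.

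For (ii), take $y_n=n^\xi$ and $f_n=y_n^{-1-\theta}$, with $\xi$ slightly below $8/(10\theta+5)$. Then $nhf_n\asymp n^{4/5-\xi(\theta+1/2)}$ is a small positive power of $n$. Moreover, $nh^3(f')^2/f_n\le C(nhf_n)\,b/y_n\to0$. The lemma yields at least $cn^{1/5+\xi/2}$ modes, which exceeds $n^\tau$ for a suitable $\xi$. ■

### A.6 Proof of Theorem 5

**Step 1: Blocks.** Write $m=m_n$, $x_j=bj^2$ and $h_j=bj$ for integers $j_0\le j\le J$. Here $J=\lfloor(\bar x/b)^{1/2}\rfloor=O(n^{1/5})$, and $j_0$ is a large constant fixed in Step 2. We take $T=j_0^2$. For $z\in[0,1]$, put
$$G_j(z)=(nh_j)^{1/2}\frac{d}{dz}\hat f_b\{b(j+z)^2\}=(nh_j)^{-1/2}\sum_{i=1}^n\chi_j\!\left(z,\frac{X_i-x_j}{h_j}\right),$$
where $\chi_j(z,v)=\partial_z\{j\,k(j^2+jv;(j+z)^2)\}$ for $v>-j$, and $\chi_j=0$ otherwise. Condition C and the chain rule give
$$|\partial_z^\ell\chi_j(z,v)|\le C_\ell e^{-c|v|},\qquad\int\partial_z^\ell\chi_j(z,v)\,dv=0,\qquad \ell\ge0. \tag{A1}$$
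Also $j\,k(j^2+jv;(j+z)^2)\to\kappa(v-2z)$ as $j\to\infty$. By (A1) and the Arzelà–Ascoli theorem, $\chi_j(z,v)\to-2\kappa'(v-2z)$ uniformly in $z$, for each $v$.

Let $N_j$ be the number of zeros of $G_j$ in $[0,1]$, and let $M_j=M_b([x_j,x_{j+1}])$. Then $M_j\le N_j$.

**Step 2: Means and variances.** Write $G_j=\mu_j+Z_j$ with $\mu_j=EG_j$. By (A1),
$$\mu_j(z)=(nh_j^3)^{1/2}f'(x_j)\int\chi_j(z,v)\,\frac{f(x_j+h_jv)-f(x_j)}{h_jf'(x_j)}\,dv.$$
The function $f'(x)/x^r$ extends continuously to $[0,\bar x']$ and has no zero in $[0,\bar x]$. Since $h_j/x_j=1/j$, the quotient in the integral tends to $v$ as $j\to\infty$, uniformly over $x_j\le\bar x$.

The quotient is also bounded by $C(1+|v|)^{1+r}$. If $x_j+h_jv\le\bar x'$, this follows from the mean value theorem. Otherwise $v\ge c/h_j$, and the quotient is at most $C/(h_jx_j^r)\le Ch_j^{-1-r}$ in absolute value.

Because $-2\int v\kappa'(v-2z)\,dv=2$, dominated convergence gives
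$$\mu_j(z)=\{2+o(1)\}(nh_j^3)^{1/2}f'(x_j)=\{2+o(1)\}\,(j/m)^{p/2}\,\frac{f'(x_j)}{x_j^r}. \tag{A2}$$
Similarly,
$$Var\{G_j(z)\}=\int\chi_j(z,v)^2f(x_j+h_jv)\,dv+O(h_j)=4R_1f(x_j)+o(1).$$
Both statements hold as $j\to\infty$, uniformly in $z$ and in $x_j\le\bar x$. Note that $f>0$ on $[0,\bar x]$, since a zero of $f$ in $(0,\bar x]$ would be a zero of $f'$.

We can therefore fix $j_0$ so that, for $j_0\le j\le J$ and every $q$,
$$\min_z|\mu_j|\ge c(j/m)^{p/2},\quad\|\mu_j\|_{C^q}\le C_q(j/m)^{p/2},\quad Var\{G_j(z)\}\ge c,\quad E\|Z_j\|_{C^q}^2\le C_q. \tag{A3}$$
The last bound follows from (A1) and the Sobolev bound. The third absolute moments of the summands of $G_j(z)$ add up to $O\{(nh_j)^{-1/2}\}=O(n^{-3/10})$. The Berry–Esseen theorem gives
$$\Pr\{|G_j(z)|\le\delta\}\le C(\delta+n^{-3/10}),\qquad\delta\ge0. \tag{A4}$$

**Step 3: Bounds on the number of zeros.** If $N_j\ge1$, then $\sup_z|Z_j|\ge c(j/m)^{p/2}$. By (A3),
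$$\Pr(N_j\ge1)\le C(m/j)^p,\qquad\text{and}\qquad\|G_j\|_{C^{20}}\le C\|Z_j\|_{C^{20}}\ \text{ on }\{N_j\ge1\}. \tag{A5}$$

If $N_j\ge20N$ for an integer $N\ge1$, one of the $N$ intervals $[i/N,(i+1)/N]$ contains 20 zeros. By Rolle's theorem, $|G_j(i/N)|\le N^{-20}\|G_j\|_{C^{20}}$ for that $i$. Split according to whether $\|G_j\|_{C^{20}}>N^{10}$, and use (A3)–(A5). For $N\le N_*=\lfloor n^{3/100}\rfloor$, this gives
$$\Pr(N_j\ge20N)\le CN^{-20}+CN(N^{-10}+n^{-3/10})\le CN^{-9}.$$

Put $M_j'=\min(M_j,20N_*)$. The last display has two consequences. First, $M_j'=M_j$ for all $j$, except on an event of probability $O(n^{1/5-27/100})\to0$. Second, the eighth moments of the $M_j'$ are uniformly bounded. By (A5) and the Cauchy–Schwarz inequality,
$$EM_j'\le C(m/j)^{p/2}. \tag{A6}$$

By (A4) with $\delta=0$, the slope is nonzero at every $x_j$ with probability tending to one. On that event the mode counts of adjacent blocks add. The last block, which may extend beyond $\bar x$, contributes $O_p(1)$. It therefore suffices to find the limit of $m^{-1}\sum_jM_j'$.

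**Step 4: The local limit.** Let $j/m\to s\in(0,\infty)$. Then $x_j\to0$, because $bm^2\to0$. By (A2), the central limit theorem and the Sobolev bound, $G_j$ converges weakly in $C^1[0,1]$ to
$$G^{(s)}(z)=2Ds^{p/2}+2f(0)^{1/2}\int_{\mathbb R}\kappa'(v-2z)\,dW(v).$$
If also $j'/m\to s'\in(0,\infty)$ with $s'\ne s$, then $h_j\asymp h_{j'}$ and $|x_j-x_{j'}|/h_j\to\infty$. By (A1) the covariances between $G_j$ and $G_{j'}$ tend to zero. Hence the pair converges jointly, with independent limits.

The process $G^{(s)}$ is stationary. Its variance is $4f(0)R_1$, and the variance of its derivative is $16f(0)R_2$. Almost surely its zeros are simple and avoid the endpoints. At such a function, the number of sign changes from $+$ to $-$ is locally constant in $C^1[0,1]$. Thus $M_j'$ converges in law to the number of downcrossings of zero by $G^{(s)}$. By Rice's formula, the mean of that number is
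$$\rho(s)=\frac1\pi\sqrt{\frac{R_2}{R_1}}\exp\left\{-\frac{D^2s^p}{2f(0)R_1}\right\}.$$

**Step 5: Summation.** Let $Y_n(s)=M'_{\lfloor ms\rfloor}$ if $j_0\le\lfloor ms\rfloor\le J$, and let $Y_n(s)=0$ otherwise. Then $m^{-1}\sum_jM_j'=\int_0^\infty Y_n(s)\,ds$.

By Step 4 and the bounded eighth moments, $EY_n(s)\to\rho(s)$ and $E\{Y_n(s)Y_n(s')\}\to\rho(s)\rho(s')$ for $s\ne s'$. Bounded convergence shows that $\int_0^LY_n\to\int_0^L\rho$ in mean square for every $L$. By (A6) and $p\ge3$, $E\int_L^\infty Y_n\le CL^{-1/2}$ for $L\ge2$. Hence $\int_0^\infty Y_n\to\int_0^\infty\rho$ in probability. The last integral is the right-hand side of (4). ■

### A.7 Proof of Proposition 1

All four kernels are scale equivariant, and their parameters are continuously differentiable. On $\{x>2b\}$ the parameters are smooth, with $\alpha>2$ and $\gamma\ge1$. Each derivative of $K$ is $K$ times a polynomial in $\log u$ and $(u/\lambda)^\gamma$, so it is locally dominated by $Ce^{-cu}$. The mean has derivative one in $x$, so $(\alpha_x,\lambda_x,\gamma_x)\ne0$. Section A.3 then gives Condition A and the existence of a birth. Condition B is the case $\ell=0$ of Condition C, which we now verify.

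Put $A=\alpha/\gamma$, $\nu=(\lambda/b)A^{1/\gamma}$ and $H(w)=e^w-1-w$. For $t=x/b>2$,
$$k(v;t)=\frac{\gamma S(A)}{v}e^{-\Psi},\qquad S(A)=\frac{A^Ae^{-A}}{\Gamma(A)},\qquad\Psi=AH(w),\qquad w=\gamma\log\frac v\nu,$$
with the following parameters.

| Kernel | $\gamma$ | $A$ | $\nu$ |
|---|---|---|---|
| G | $1$ | $t+1$ | $t+1$ |
| MG | $1$ | $t$ | $t$ |
| NM | $2$ | $t/2$ | $t\sqrt A\,\Gamma(A)/\Gamma(A+1/2)$ |
| W | $\sqrt{2t}$ | $1$ | $t/\Gamma(1+1/\gamma)$ |

Let $\delta=A^{-1/2}\le1$. In each case $\gamma\asymp\delta\sqrt t$, $\gamma S(A)\asymp\sqrt t$ and $|\nu-t|\le C\sqrt t$. By Stirling's formula and its derivatives, the $\ell$-th derivatives in $t$ of $\log\gamma$, $\log A$, $\log\nu$ and $\log S(A)$ are $O(t^{-\ell})$ for $\ell\ge1$.

Since $H(w)\ge c\min(w^2,|w|)$ and $|e^w-1|\le H(w)+|w|$,
$$|w|+|e^w-1|\le C\delta(1+\Psi). \tag{A7}$$
It follows that $A\delta^i|H^{(i)}(w)|\le C(1+\Psi)$ for all $i\ge0$. For $\ell\ge1$, it also follows that
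$$|\partial_t^\ell w|\le C_\ell t^{-\ell}(|w|+\gamma)\le C_\ell\,\delta\,t^{-\ell/2}(1+\Psi).$$
The chain and product rules now give $|\partial_t^\ell\log k|\le C_\ell t^{-\ell/2}(1+\Psi)^{\ell+1}$ for $\ell\ge1$. Hence
$$|\partial_t^\ell k|\le C_\ell\,t^{-(\ell+1)/2}\,(t/v)\,e^{-\Psi/2},\qquad\ell\ge0.$$

By (A7), $t/v\le Ce^{|w|/\gamma}\le Ce^{\Psi/4}$ for large $t$. Since $\gamma\ge1$, (A7) also gives
$$|v/\nu-1|\le\max(|w|,e^w-1)/\gamma\le C(1+\Psi)/\sqrt t.$$
Thus $|v-t|/\sqrt t\le C(1+\Psi)$, and the bound in Condition C follows.

Finally, put $v=t+z\sqrt t$. For the G, MG and NM kernels, $\nu=t+O(1)$. Then $\Psi\to\gamma z^2/2$ and $\gamma S(A)/\sqrt t\to\{\gamma/(2\pi)\}^{1/2}$, so $\kappa=\phi_{1/\gamma}$. For the W kernel, $\gamma\log\Gamma(1+1/\gamma)\to-\gamma_E$, so $w\to\sqrt2z-\gamma_E$. These limits are locally uniform in $z$. The values of $R_1$ and $R_2$ follow by direct integration. ■

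### A.8 Proof of Theorem 6

**Part (i).** The slope is
$$g(x,b)=\frac1n\sum_{i=1}^n\{\phi_b'(x-X_i)-\phi_b'(x+X_i)\}-2\hat A\,\phi_b(x).$$
This formula defines an even, analytic function of $x\in\mathbb R$ that solves $g_b=g_{xx}/2$. Fix $b_1<b_2$ and let $R=\max_iX_i+\sqrt{b_2}$. Since $z\phi_b(z)$ decreases for $z\ge\sqrt b$, we have $g<0$ for $|x|\ge R$ and $b\le b_2$.

Thus $g(\cdot,b)$ has finitely many zeros. It changes sign an even number $2S_b$ of times on $\mathbb R$. Lemma A1 on $[-R,R]\times[b_1,b_2]$ gives $S_{b_2}\le S_{b_1}$. By evenness, exactly $S_b$ sign changes lie in $(0,\infty)$, and the final sign is negative. Hence $M_b((0,\infty))=\lceil S_b/2\rceil$, which is finite and nonincreasing.

**Part (ii).** Let $h=\sqrt b$ and $\Delta=\hat A-f(0)$. Write
$$\hat f_b(x)=\tilde f(x)+2\Delta\,\Phi(-x/h), \tag{A8}$$
where $\tilde f$ is the estimate with $\hat A$ replaced by $f(0)$. We have $E\Delta^2\le C\{\varepsilon^2+(n\varepsilon)^{-1}\}=O(n^{-2/3})$. The expected squared $L^2$ norm of the last term of (A8) is therefore $O(hn^{-2/3})=o(n^{-4/5})$. It suffices to treat $\tilde f$.

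Extend $f$ to $\mathbb R$ by $f_*(x)=2f(0)-f(-x)$ for $x<0$. Direct calculation gives $E\tilde f=f_*\ast\phi_b$. The derivative $f_*'(x)=f'(|x|)$ is Lipschitz, and $f_*''\in L^2(\mathbb R)$. Hence
$$\frac{f_*\ast\phi_b-f_*}{b}=\frac1{2b}\int_0^bf_*''\ast\phi_s\,ds\to\frac12f_*''\quad\text{in }L^2(\mathbb R),$$
which gives the bias term. For the variance,
$$\int_0^\infty\{\phi_b(u-x)-\phi_b(u+x)\}^2dx=\frac{1-e^{-u^2/b}}{2\sqrt\pi\,h}.$$
By dominated convergence and $f\in L^2$, the integrated variance is $\{1+o(1)\}/(2\sqrt\pi\,nh)+O(1/n)$.

**Part (iii).** Let $\mu=E\tilde f'=f_*'\ast\phi_b$. Then $|\mu-f'|\le Ch$ and $|\mu'|\le C$ on $[0,\infty)$. Put $\zeta(z)=h^{-1}\{\tilde f'(hz)-\mu(hz)\}$. The function $\zeta$ and each of its derivatives have variance $O\{1/(nh^5)\}=O(1)$, uniformly in $z\ge0$. Applying the Sobolev bound on each interval $[j,j+1]$ and summing with weights $(1+j)^{-4/3}$ yields
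$$|\zeta(z)|+|\zeta'(z)|\le U_n(1+z)^{2/3}\quad\text{for all }z\ge0,\qquad U_n=O_p(1). \tag{A9}$$

Let $r=0$. By (A8) and (A9), $\sup_{[0,\bar x]}|\hat f_b'-f'|=O_p(h+h^{1/3}+n^{-1/3}/h)=o_p(1)$. Since $|f'|$ is bounded away from zero on $[0,\bar x]$, there is no stationary point with probability tending to one.

Let $r=1$, so that $cx\le\mathrm{sgn}(D)f'(x)\le Cx$ on $[0,\bar x]$. Put $q(z)=h^{-1}\tilde f'(hz)$. By (A8), the stationary points $x=hz$ are the solutions of
$$q(z)/\phi(z)=2\Delta/h^2. \tag{A10}$$
On $[0,\bar x/h]$, (A9) gives
$$\mathrm{sgn}(D)\,q(z)\ge cz-(C+U_n)(1+z)^{2/3},\qquad|q'(z)|\le(C+U_n)(1+z)^{2/3}.$$

Given $\delta>0$, we can therefore choose $L$ so that, with probability at least $1-\delta$, the derivative $(q/\phi)'=(q'+zq)/\phi$ has the sign of $D$ throughout $[L,\bar x/h]$. Equation (A10) then has at most one solution there.

On $[0,L]$, $\sup|q/\phi|=O_p(1)$. By the central limit theorem, $n^{1/3}\Delta$ converges in law to $N(0,f(0)/2)$. Since $h^2\asymp n^{-2/5}$, it follows that $|\Delta|/h^2\to\infty$ in probability. Hence (A10) has no solution in $[0,L]$ with probability tending to one. As $\delta$ is arbitrary, the proof is complete. ■

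## References

[1] Angenent, S. (1988): "The Zero Set of a Solution of a Parabolic Equation," *Journal für die reine und angewandte Mathematik*, 390, 79–96.

[2] Babaud, J., A. P. Witkin, M. Baudin, and R. O. Duda (1986): "Uniqueness of the Gaussian Kernel for Scale-Space Filtering," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 8, 26–33.

[3] Bogachev, V. I. (1998): *Gaussian Measures.* Providence: American Mathematical Society.

[4] Botev, Z. I., J. F. Grotowski, and D. P. Kroese (2010): "Kernel Density Estimation via Diffusion," *Annals of Statistics*, 38, 2916–2957.

[5] Chaudhuri, P., and J. S. Marron (2000): "Scale Space View of Curve Estimation," *Annals of Statistics*, 28, 408–428.

[6] Chen, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

[7] Cramér, H., and M. R. Leadbetter (1967): *Stationary and Related Stochastic Processes.* New York: Wiley.

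[8] Geshkovski, B., P. Rigollet, and Y. Sun (2024): "On the Number of Modes of Gaussian Kernel Density Estimators," arXiv:2412.09080.

[9] Hall, P., M. C. Minnotte, and C. Zhang (2004): "Bump Hunting with Non-Gaussian Kernels," *Annals of Statistics*, 32, 2124–2141.

[10] Hall, P., and T. E. Wehrly (1991): "A Geometrical Method for Removing Edge Effects from Kernel-Type Nonparametric Regression Estimators," *Journal of the American Statistical Association*, 86, 665–672.

[11] Hirukawa, M., and M. Sakudo (2013): "Family of Generalized Gamma Kernels: A Unified Approach to the Asymptotics on Asymmetric Kernels," Working Paper.

[12] Jin, X., and J. Kawczak (2003): "Birnbaum-Saunders and Lognormal Kernel Estimators for Modelling Durations in High Frequency Financial Data," *Annals of Economics and Finance*, 4, 103–124.

[13] Kim, A. K. H., and R. J. Samworth (2016): "Global Rates of Convergence in Log-Concave Density Estimation," *Annals of Statistics*, 44, 2756–2779.

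[14] Koenderink, J. J. (1984): "The Structure of Images," *Biological Cybernetics*, 50, 363–370.

[15] Mammen, E., J. S. Marron, and N. I. Fisher (1992): "Some Asymptotics for Multimodality Tests Based on Kernel Density Estimates," *Probability Theory and Related Fields*, 91, 115–132.

[16] Minnotte, M. C., and D. W. Scott (1993): "The Mode Tree: A Tool for Visualization of Nonparametric Density Features," *Journal of Computational and Graphical Statistics*, 2, 51–68.

[17] Ouimet, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target," arXiv:2602.10103.

[18] Silverman, B. W. (1981): "Using Kernel Density Estimates to Investigate Multimodality," *Journal of the Royal Statistical Society, Series B*, 43, 97–99.

[19] Yuille, A. L., and T. A. Poggio (1986): "Scaling Theorems for Zero Crossings," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 8, 15–25.
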